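\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cW}{\mathcal W}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Constrained stochastic LQ control on infinite time horizon at the critical control weight: the role of the number of factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
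\maketitle

\begin{abstract}
We consider a scalar stochastic linear-quadratic (LQ) problem on infinite time horizon with regime switching and a cone constraint. Its random coefficients are smooth periodic functions of a nondegenerate $d$-dimensional factor diffusion. The uncontrolled system is dissipative, the control volatility is nondegenerate, the state weight is positive, and the control weight is $\lambda I$ with $\lambda\in\R$. The value is finite exactly when $\lambda\ge\lambda^*$, where $\lambda^*<0$ is the larger of the thresholds of two extended stochastic Riccati equations (ESREs). We ask whether an optimal control exists at $\lambda^*$ and find that the answer depends on $d$.

Suppose that the cone is convex and contains least volatile control directions, which vary regularly and have a favourable effective drift. Suppose also that $d=1$, or that $2\le d\le6$ and the correlation of these directions with the factors is below an explicit bound. Then the ESRE stays uniformly nondegenerate up to its threshold, where its solution has a square-root singularity in $\lambda$. If this threshold is $\lambda^*$, there is no optimal control at $\lambda^*$ for initial states of the corresponding sign. For every $d\ge7$ we construct smooth coefficients with the same structure and zero correlation for which all three conclusions fail. The results are applied to tracking a given wealth level.
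\end{abstract}

\section{Introduction}

The Riccati approach to stochastic LQ control goes back to Wonham \cite{Wo}. It was extended to random coefficients by Bismut \cite{Bi} and Tang \cite{Ta}. For a scalar state, Hu and Zhou \cite{HZ} treated cone constraints by means of two ESREs, one for each sign of the state. Chen, Li and Zhou \cite{CLZ} observed that the control weight may be negative when the control enters the diffusion, because the noise it creates is itself costly. The weight cannot be too negative, so there is a last value at which the problem is well-posed.

On infinite time horizon with constant coefficients, negative weights are well understood. Ait Rami, Zhou and Moore \cite{RZM} studied well-posedness and attainability, and Li, Zhou and Ait Rami \cite{LZR} allowed Markovian jumps. Sun and Yong \cite{SY} showed that optimal controls exist for all initial states exactly when a generalized algebraic Riccati equation has a stabilizing solution. Recent work on indefinite problems with switching includes \cite{MWWY,LWZ}.

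For random coefficients on finite horizon, Sun, Xiong and Yong \cite{SXY} solved the indefinite problem under uniform convexity, which fails at the last weight. Zhang, Yang and Meng \cite{ZYM} dispense with uniform convexity. They describe the value by a Riccati equation with a compensating measure, and show that it is attained exactly when the regularized optimal controls stay bounded. This criterion leaves open which coefficients lead to which alternative. On infinite horizon, Hu, Shi and Xu \cite{HSX} solved the cone-constrained problem with random coefficients and regime switching for nonnegative weights. Their tracking problem has a real constant $\lambda$ as control weight, and they follow the solution of the ESREs from $\lambda>0$ down to $\lambda=0$.

We follow this branch of solutions to its end and ask: \emph{does an optimal control exist at the last weight $\lambda^*$?} We study the question when the coefficients are driven by the regime and by a $d$-dimensional periodic factor. There are three main results.

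First, for any closed cone, each ESRE has its own threshold, and $\lambda^*$ is the larger of the two. Below $\lambda^*$ the value is $-\infty$ from every initial state, even if the ESRE for the sign of that state is still solvable (Theorems \ref{th:branch} and \ref{th:threshold}).

Second, under a convexity and nondegeneracy condition (Assumption \ref{a3}), an ESRE has a uniformly nondegenerate solution at its threshold if $d=1$, or if $2\le d\le6$ and
\[
(d-2)^2<4(d-1)(1-2\varrho^2).
\]
Here $\varrho$ is the correlation between the least volatile controls and the factors. The resulting feedback gain is bounded but does not give an admissible control. If the threshold is $\lambda^*$, then for states of the corresponding sign the value exceeds its critical value by a quantity of exact order $\sqrt{\lambda-\lambda^*}$, and the critical value is not attained (Theorems \ref{th:low} and \ref{th:noopt}). The number of regimes plays no role.

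Third, the restriction $d\le6$ is sharp. For each $d\ge7$ there are smooth coefficients satisfying Assumption \ref{a3}, with $\varrho=0$, for which the ESRE degenerates at $\lambda^*$ at one value of the factor. From every other value, and every positive state, there is a unique optimal control, and its gain is unbounded (Theorem \ref{th:high}).

The dimension enters for the following reason. For one control with unit volatility, uncorrelated with a Brownian factor, the effective weight $s=P+\lambda$ solves $\Delta s=c(y)/s$ up to bounded terms. Mean-square stability of the closed loop then corresponds to stability of $s$ in the sense of elliptic theory. For the model equation $\Delta s=1/s$, Meadows \cite{Me} proved that stable solutions are bounded away from zero when $2\le d\le6$, and that the conical solution is stable when $d\ge7$. We use the same powers of $s$ as test functions. That method, and the analysis of the turning point of a branch, go back to Crandall and Rabinowitz \cite{CR}. The idea that a singular stable solution marks the end of a branch is due to Brezis and V\'azquez \cite{BV}.

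The ESREs are not covered by these results. They form a nonvariational system with a constrained Hamiltonian, whose singular term is quadratic in the gradient. As in Cowan and Ghoussoub \cite{CG}, a Hardy-type inequality replaces the second variation. In \cite{CG} the advection is a given bounded field. Here it is the optimal gain itself, of order $1/s$, and it scales like the singular potential. This is the source of the bound on $\varrho$. We do not know whether that bound is needed.

Section 2 states the problem. Section 3 introduces the ESREs and identifies $\lambda^*$. Sections 4 and 5 treat the low- and high-dimensional cases. Section 6 contains the application to tracking, and Section 7 concludes.

\section{Problem formulation}

Let $W$ be an $n$-dimensional Brownian motion. Let $\alpha$ be an independent Markov chain on $\cM=\{1,\dots,\ell\}$, $\ell\ge1$, with generator $(q_{ij})$. We use the augmented filtration generated by $W$ and $\alpha$. The factor takes values in a flat torus $\T^d$ of arbitrary period and solves
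\[
dY_t=\beta(Y_t)dt+\Sigma(Y_t)dW_t .
\]

\subsection*{Notation}
A prime denotes transposition. We put $\cS=\T^d\times\cM$ and $\cW=\bigcap_{r<\infty}W^{2,r}(\cS)\subset C^1(\cS)$. The generator of $Y$ is $\cG$, and $\partial f=\Sigma'\nabla f\in\R^n$. For a process $u$, $\|u\|^2=\E\int_0^\infty|u_t|^2dt$. The letters $c,K$ denote positive constants that may change from line to line.

\medskip
The real-valued state satisfies
\begin{equation}\label{state}
dX_t=(AX_t+B'u_t)dt+(CX_t+Du_t)'dW_t,\qquad (X_0,Y_0,\alpha_0)=(x,y,i).
\end{equation}
Here $A,B,C,D$ are functions on $\cS$ with values in $\R,\R^m,\R^n,\R^{n\times m}$. Inside stochastic expressions, functions on $\cS$ are evaluated at $(Y_t,\alpha_t)$. Let $\Gamma\ne\{0\}$ be a closed cone in $\R^m$, and let $\mathcal U$ be the set of predictable $\Gamma$-valued $u$ with $\|u\|<\infty$. For $Q:\cS\to\R$ and $\lambda\in\R$, the problem is
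\begin{equation}\label{LQ}
V_\lambda(x,y,i)=\inf_{u\in\mathcal U}J_\lambda(u),\qquad
J_\lambda(u)=\E\int_0^\infty\big(QX_t^2+\lambda|u_t|^2\big)dt .
\end{equation}
The next two assumptions hold throughout.

\begin{assumption}\label{a1}
The functions $\beta,\Sigma,A,B,C,D,Q$ are smooth, $\Sigma\Sigma'>0$, and $\alpha$ is irreducible.
\end{assumption}

\begin{assumption}\label{a2}
For some $\delta>0$, we have $2A+|C|^2\le-\delta$, $D'D\ge\delta I$ and $Q\ge\delta$.
\end{assumption}

Thus $\lambda>0$ falls under the standard case of \cite{HSX}, and $\lambda=0$ under the singular case. We only consider $\lambda\le0$.

\begin{remark}
By \cite[Remark 2.1]{HSX}, $\|u\|<\infty$ implies $\|X\|<\infty$ and $\E X_T^2\to0$ as $T\to\infty$. In particular, $J_\lambda(u)$ is finite. It\^o's formula for $X^2$ and $D'D\ge\delta I$ then give
\begin{equation}\label{energy}
x^2+\|u\|^2\le K\,\E\int_0^\infty QX_t^2dt .
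\end{equation}
\end{remark}

\section{The extended stochastic Riccati equations}

Put $\Gamma_1=\Gamma$, $\Gamma_2=-\Gamma$ and
\[
\kappa(y,i)=\max_{v\in\Gamma\setminus\{0\}}\frac{|v|^2}{|D(y,i)v|^2}.
\]
For $f\in\cW$ and $v\in\R^m$, define $z[f]=f(B+D'C)+D'\partial f$ and
\[
\cL^vf=\cG f+2(C+Dv)'\partial f+\big(2A+2B'v+|C+Dv|^2\big)f+\sum_jq_{ij}f(\cdot,j).
\]
Then $\cL^vf=\cL^0f+f|Dv|^2+2v'z[f]$. For $k=1,2$, set
\begin{align}
H_k(f,\lambda)&=\inf_{v\in\Gamma_k}\big\{v'(fD'D+\lambda I)v+2v'z[f]\big\},\label{H}\\
F_k(f,\lambda)&=\cL^0f+Q+H_k(f,\lambda)=\inf_{v\in\Gamma_k}\big\{\cL^vf+Q+\lambda|v|^2\big\}.\nonumber
\end{align}
In our setting, the $k$th ESRE reads
\begin{equation}\label{ESRE}
F_k(p,\lambda)=0,\qquad p+\lambda\kappa>0\quad\text{on }\cS .
\end{equation}
Indeed, if $p$ solves \eqref{ESRE}, then $P(t,i)=p(Y_t,i)$ and $\Lambda(t,i)=\partial p(Y_t,i)$ satisfy the backward equation of \cite{HSX} with $R=\lambda I$. The inequality in \eqref{ESRE} says that the quadratic form $R+PD'D$ is uniformly positive on $\Gamma$.

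We call $f\in\cW$ a \emph{subsolution} if $f+\lambda\kappa>0$ and $F_k(f,\lambda)\ge0$ a.e. If $f+\lambda\kappa>0$, the infimum in \eqref{H} is attained. Comparison with $v=0$ shows that every minimizer satisfies
\begin{equation}\label{vbound}
|v|\le\frac{2|z[f]|}{\delta(f+\lambda\kappa)} .
\end{equation}

A \emph{gain} is a bounded predictable process $v$. Its state is the positive solution of \eqref{state} with $x=1$ and $u=vX$. For $f\in\cW$ and a bounded stopping time $\tau$, the It\^o--Krylov formula gives
\begin{equation}\label{ito}
\E[f(Y_\tau,\alpha_\tau)X_\tau^2]=f(y,i)+\E\int_0^\tau X_t^2\,\cL^{v_t}f\,dt .
\end{equation}
Let $\mathcal A_k(y,i)$ be the set of $\Gamma_k$-valued gains with $\|X\|<\infty$. Write $\cC(v)=\E\int_0^\infty QX_t^2dt$ and $\cE(v)=\|vX\|^2$. The \emph{cost} of $v$ is $\cC(v)+\lambda\cE(v)$. Define
\begin{equation}\label{defs}
p_k^\lambda(y,i)=\inf_{v\in\mathcal A_k(y,i)}\{\cC(v)+\lambda\cE(v)\},\qquad
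\lambda_k=-\inf_{(y,i)\in\cS}\ \inf_{v\in\mathcal A_k(y,i)}\frac{\cC(v)}{\cE(v)+\kappa(y,i)} .
\end{equation}
By \eqref{energy}, $-\infty<\lambda_k<0$. Taking $v=0$ gives $p_k^\lambda\le\max Q/\delta$.

\begin{theorem}\label{th:branch}
For $\lambda_k<\lambda\le0$, the function $p^\lambda_k$ is a $C^2$ solution of \eqref{ESRE}. If $\hat v_k^\lambda$ is a Borel minimizer in $H_k(p_k^\lambda,\lambda)$, then $\hat v_k^\lambda(Y,\alpha)$ belongs to $\mathcal A_k(y,i)$ and has cost $p_k^\lambda(y,i)$.
\end{theorem}

\begin{theorem}\label{th:threshold}
Let $\lambda^*=\max(\lambda_1,\lambda_2)$. If $\lambda^*\le\lambda\le0$, then
\begin{equation}\label{value}
V_\lambda(x,y,i)=p_1^\lambda(y,i)(x^+)^2+p_2^\lambda(y,i)(x^-)^2 .
\end{equation}
If $\lambda^*<\lambda\le0$, the feedback $u=\hat v_1^\lambda X^+-\hat v_2^\lambda X^-$ is optimal. If $\lambda<\lambda^*$, then $V_\lambda\equiv-\infty$.
\end{theorem}

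Besides linear elliptic theory, we use two classical estimates.
\begin{itemize}
\item[(E1)] If $f\in\bigcap_{r<\infty}W^{2,r}(\T^d)$, $|f|\le K$ and $|\cG f|\le K(1+|\nabla f|^2)$, then $|\nabla f|$ is bounded by a constant depending only on $K$ and $\cG$ \cite[Chapter 4]{LU}.
\item[(E2)] For $t$ in a bounded interval, the transition density of $Y$ is at most $Kt^{-d/2}$ \cite{Ar}.
\end{itemize}
We also need two lemmas. A \emph{feedback gain} is a bounded Borel map $v:\cS\to\R^m$, identified with the gain $v(Y,\alpha)$.

\begin{lemma}\label{le:linear}
For each feedback gain $v$ there are $\chi(v)\in\R$ and a positive $\varphi\in\cW$ with $\cL^v\varphi=\chi(v)\varphi$. Moreover,
\[
ce^{\chi(v)t}\le\E X_t^2\le Ke^{\chi(v)t}
\]
uniformly in $(y,i)$, and the following hold.
\begin{itemize}
\item[(a)] If $\chi(v)<0$, the cost $f$ of $v$ belongs to $\cW$ and solves $\cL^vf+Q+\lambda|v|^2=0$.
\item[(b)] If $\chi(v)=0$, there is a probability measure $\mu$ on $\cS$ with full support such that, for $g\in C(\cS)$, the equation $\cL^vf=g$ is solvable in $\cW$ if and only if $\mu(g)=0$. The solution with $\mu(f)=0$ is unique and satisfies $\|f\|_{C^1}\le K\|g\|_\infty$.
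\end{itemize}
\end{lemma}

\begin{proof}
For large $a$, the operator $(a-\cL^v)^{-1}$ is bounded from $L^\infty$ to each $W^{2,r}$. By It\^o's formula it maps $g$ to $\E\int_0^\infty e^{-at}gX_t^2dt$. It is therefore compact on $C(\cS)$. It is strongly positive because $X>0$ and $(Y_t,\alpha_t)$ has a positive density.

The Krein--Rutman theorem gives a simple principal eigenvalue, a positive eigenfunction $\varphi$ and an eigenmeasure $\mu$ of full support. The moment bounds follow from \eqref{ito} with $f=\varphi$. Part (a) follows from the resolvent identity $f=(a-\cL^v)^{-1}(af+Q+\lambda|v|^2)$. Part (b) is the Fredholm alternative.
\end{proof}

We call $v$ \emph{stabilizing} if $\chi(v)<0$. The zero gain is stabilizing. By \eqref{ito}, a stabilizing $v$ admits no positive $f\in\cW$ with $\cL^vf\ge0$.

\begin{lemma}\label{le:sub}
If $f$ is a subsolution of the $k$th ESRE with weight $\lambda\le0$, then $f\le p_k^\lambda$ and $\lambda\ge\lambda_k$.
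\end{lemma}

\begin{proof}
Take $v\in\mathcal A_k(y,i)$ and let $\tau=T\to\infty$ in \eqref{ito}. This gives $\cC(v)+\lambda\cE(v)\ge f(y,i)>-\lambda\kappa(y,i)$, and both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:branch}]
Put $\eps=1-\lambda/\lambda_k>0$. By \eqref{defs} and \eqref{energy}, every $v\in\mathcal A_k(y,i)$ satisfies
\begin{equation}\label{coercive}
\cC(v)+\lambda\cE(v)+\lambda\kappa(y,i)\ge\eps\,\cC(v)\ge\eps/K .
\end{equation}

\emph{Step 1: a stability criterion.} Let $f\in\cW$ be a uniform limit of costs $f_j$ of stabilizing $\Gamma_k$-valued feedback gains $w_j$. Let $w$ be a $\Gamma_k$-valued feedback gain with $\cL^wf+Q+\lambda|w|^2\le0$. We claim that $w$ is stabilizing and has cost at most $f$.

Use $w$ until time $T$ and $w_j$ afterwards. By \eqref{ito}, the cost is at most $f(y,i)+\|f_j-f\|_\infty\E X_T^2$. Apply \eqref{coercive} and let $j\to\infty$ to get $\eps\,\E\int_0^TQX_t^2dt\le f(y,i)$. Since $T$ is arbitrary, $w$ is stabilizing. The bound on its cost follows from \eqref{ito}.

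\emph{Step 2: policy iteration.} Fix $N$ and restrict the infimum in \eqref{H} to $|v|\le N$. Start with $w_0=0$. Let $f_j$ be the cost of $w_j$, and let $w_{j+1}$ be a Borel minimizer of the restricted Hamiltonian at $f_j$. By Step 1, each $w_j$ is stabilizing and $f_{j+1}\le f_j$. By \eqref{coercive}, $f_j+\lambda\kappa\ge\eps/K$.

The $f_j$ are thus bounded in every $W^{2,r}$ and converge in $C^1$ to some $f^N\in\cW$. Passing to the limit in $\cL^{w_{j+1}}f_{j+1}+Q+\lambda|w_{j+1}|^2=0$ shows that $f^N$ solves the restricted equation.

\emph{Step 3: removing the restriction.} The bound \eqref{vbound} also holds for restricted minimizers. Hence $|\cG f^N|\le K(1+|\nabla f^N|^2)$ with $K$ independent of $N$. By (E1), $z[f^N]$ is bounded uniformly in $N$. By \eqref{vbound}, the restriction is inactive for large $N$, so $f^N$ solves \eqref{ESRE}.

Lemma \ref{le:sub} gives $f^N\le p_k^\lambda$, and the construction gives $f^N\ge p_k^\lambda$. The Hamiltonian is locally Lipschitz in $(y,f,\nabla f)$, so Schauder theory gives $p_k^\lambda\in C^2$. Step 1 with $w=\hat v_k^\lambda$ proves the last assertion.
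\end{proof}

\begin{proof}[Proof of Theorem \ref{th:threshold}]
Let $\lambda^*<\lambda\le0$ and $u\in\mathcal U$. As in \cite{HZ}, apply the It\^o--Tanaka formula to
\[
p_1^\lambda(X_t^+)^2+p_2^\lambda(X_t^-)^2+\int_0^t(QX_s^2+\lambda|u_s|^2)ds .
\]
The drift is $X^2(\cL^{u/X}p_k^\lambda+Q+\lambda|u/X|^2)\ge0$, with $k=1$ on $\{X>0\}$ and $k=2$ on $\{X<0\}$. On $\{X=0\}$ we have $u=0$ a.e., because $\int1_{\{X=0\}}d\langle X\rangle=0$ and $D'D\ge\delta I$. The local martingale part is a martingale, since $p_k^\lambda\in C^1$ and $\E\sup_{t\le T}X_t^2<\infty$.

Letting $T\to\infty$ shows that $J_\lambda(u)$ is at least the right side of \eqref{value}. The stated feedback preserves the sign of $X$ and gives equality by Theorem \ref{th:branch}. All costs are continuous and nondecreasing in $\lambda$, so taking the infimum over $\lambda>\lambda^*$ proves \eqref{value} at $\lambda^*$.

Now let $\lambda<\lambda^*$. By the symmetry $(X,u,\Gamma)\mapsto(-X,-u,-\Gamma)$, we may assume $\lambda<\lambda_1$. There are then $(y_0,i_0)$, a gain $v\in\mathcal A_1(y_0,i_0)$ and $a>0$ with
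\[
\cC(v)+\lambda\cE(v)<a<|\lambda|\kappa(y_0,i_0).
\]
Since $\E X_T^2\to0$, we may assume that $v$ vanishes after a fixed time. Regard $v$ as a fixed functional of $(W,\alpha)$. Its cost is then continuous in the initial factor. Choose a unit vector $v_0\in\Gamma$ attaining $\kappa(y_0,i_0)$. On $O\times\{i_0\}$, where $O$ is a small closed ball about $y_0$, the cost of $v$ is at most $a$ and $a|Dv_0|^2+\lambda\le-c$. Let $O_1$ be the concentric ball of half the radius.

Start from $(1,y,i_0)$ with $y\in O_1$. Use the gain $Nv_0$ until $\tau$, the minimum of $1$, the exit time from $O$ and the first jump time of $\alpha$. Then restart $v$ if $\alpha_\tau=i_0$, and use zero otherwise. Let $f=a$ in regime $i_0$ and $f=\max Q/\delta$ in the other regimes. For large $N$, \eqref{ito} bounds the cost by
\[
a+\E\int_0^\tau X_t^2\big(\cL^{Nv_0}f+Q+\lambda N^2\big)dt\le a-cN^2\,\E\int_0^\tau X_t^2dt .
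\]
Also for large $N$, we have $X^2\ge Z$ on $[0,\tau]$, where $Z$ is the stochastic exponential of $2\int(C+NDv_0)'dW$. Under the measure with density $Z_1$, the chain has the same law and the drift of $Y$ is $O(N)$. Under that measure $\tau\ge c/N$ with probability at least $1/2$. The cost is therefore at most $a-cN$, uniformly for $y\in O_1$.

Finally, take any $(x,y,i)$. If $\tilde X$ starts from $0$ with constant control $v_0$, then $\tilde X_t/\sqrt t$ has a nondegenerate centred Gaussian limit as $t\downarrow0$. By linearity, a large constant multiple of $v_0$ makes $X_{t_0}>0$ with positive probability, for some $t_0>0$. Follow it by zero control for one unit of time. At time $t_0+1$, the event $\{X>0,\,Y\in O_1,\,\alpha=i_0\}$ has positive probability. Use the preceding strategy on this event and zero elsewhere. The total cost tends to $-\infty$ as $N\to\infty$.
\end{proof}

\section{Low-dimensional case}

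Replacing $\Gamma$ by $-\Gamma$ exchanges the two ESREs. We therefore treat $k=1$ and write $p^\lambda,\hat v^\lambda,H,F$ without the index. The least volatile controls in $\Gamma$ form the cone
\[
\Gamma^0(y,i)=\{v\in\Gamma:\ \kappa|Dv|^2=|v|^2\}.
\]
We denote by $\Proj$ the Euclidean projection onto it.

\begin{assumption}\label{a3}
\textup{(a)} The cone $\Gamma$ is convex, $1/\kappa$ is the least eigenvalue of $D'D$ at each point, $\kappa\in C^2$, and $\Proj z$ is continuous in $(y,z)$.

\textup{(b)} $\Proj(-z[\kappa])\ne0$ at every point of $\cS$.
\end{assumption}

Part (a) holds if $m=1$. It also holds if $\Gamma$ is convex and $D'D$ is a scalar matrix, or if $\Gamma=\R^m$ and the least eigenvalue of $D'D$ is everywhere simple. Part (b) asks for some $v\in\Gamma^0$ with $v'z[\kappa]<0$. For $\Gamma=\R$ and $|D|$ independent of $y$, it means $B+D'C\ne0$.

Let $\Pi(y)$ be the orthogonal projection of $\R^n$ onto the range of $\Sigma(y)'$, and set
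\[
\varrho=\sup\big\{|\Pi Dv|/|Dv|:\ (y,i)\in\cS,\ v\in\Gamma^0(y,i)\setminus\{0\}\big\}.
\]
This is the largest instantaneous correlation between the noise of a least volatile control and a linear combination of the factors.

\begin{assumption}\label{a4}
Either $d=1$, or $d\ge2$ and $(d-2)^2<4(d-1)(1-2\varrho^2)$.
\end{assumption}

For $d=2,3,4,5,6$, this means $\varrho^2<\frac12,\frac7{16},\frac13,\frac7{32},\frac1{10}$, respectively. It never holds for $d\ge7$.

\subsection{Solvability of the extended stochastic Riccati equations}

\begin{theorem}\label{th:low}
Under Assumptions \ref{a1}--\ref{a4}, $p^*:=p^{\lambda_1}$ is a $C^2$ solution of \eqref{ESRE} at $\lambda_1$, and $p^*D'D+\lambda_1I\ge cI$. The minimizer $v^*$ in $H(p^*,\lambda_1)$ is unique and continuous, and $\chi(v^*)=0$. For all $\lambda>\lambda_1$ sufficiently close to $\lambda_1$,
\begin{equation}\label{sqrt}
c\sqrt{\lambda-\lambda_1}\le p^\lambda-p^*\le K\sqrt{\lambda-\lambda_1}\quad\text{on }\cS .
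\end{equation}
\end{theorem}

The main task is to bound
\[
s=p^\lambda+\lambda\kappa
\]
away from zero. In the next three lemmas, Assumptions \ref{a1}--\ref{a4} hold, $\lambda\in(\lambda_1,\lambda_1/2]$, and all constants are independent of $\lambda$. We work in a fixed regime and integrate over $\T^d$. We already know that $0<s\le K$. Put
\begin{gather*}
\xi=\partial s,\qquad \nu=s\hat v^\lambda,\qquad G=-sH(p^\lambda,\lambda)\ge0,\qquad z_0=|\lambda|z[\kappa],\\
\zeta=\kappa\Proj(-z_0-D'\xi),\qquad \zeta_0=\kappa\Proj(-z_0).
\end{gather*}
Then $z[p^\lambda]=z_0+D'\xi+s(B+D'C)$. Assumption \ref{a3} and compactness give $|D\zeta_0|\ge c$. With $\Delta_\Sigma=\operatorname{div}(\Sigma\Sigma'\nabla)$, the ESRE yields
\begin{equation}\label{seq}
\tfrac12\Delta_\Sigma s=\frac Gs+O(1+|\xi|).
\end{equation}
Multiplying by $s$, integrating and using $G\ge0$, we obtain
\begin{equation}\label{H1}
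\int|\xi|^2\le K .
\end{equation}

The first lemma says that only the least volatile controls matter where $s$ is small.

\begin{lemma}\label{le:asym}
There is a bounded function $\omega$ with $\omega(0+)=0$, independent of $\lambda$, such that
\begin{equation}\label{asym}
|\nu-\zeta|\le\omega(s)(1+|\xi|),\qquad \big|G-|D\zeta|^2\big|\le\omega(s)(1+|\xi|^2).
\end{equation}
Moreover,
\begin{equation}\label{convex}
\zeta'D'\xi\le\zeta_0'D'\xi,\qquad
\min\{|D\zeta|^2,\ G+Ks\}\ge|D\zeta_0|^2-2\zeta_0'D'\xi .
\end{equation}
\end{lemma}

\begin{proof}
Let $M=\kappa D'D-I\ge0$. Then $\Gamma^0=\Gamma\cap\ker M$ is convex, and $p^\lambda D'D+\lambda I=sD'D+|\lambda|M$. Thus $G$ is the maximum, and $\nu$ the maximizer, of
\begin{equation}\label{scaled}
w\longmapsto-2w'z-|Dw|^2-t^{-1}w'Mw,\qquad w\in\Gamma,
\end{equation}
with $t=s/|\lambda|$ and $z=z[p^\lambda]$. Stationarity along the ray through $\nu$ gives $G=-\nu'z$. For any $z$, the restriction of \eqref{scaled} to $\Gamma^0$ has the unique maximizer $\bar w=\kappa\Proj(-z)$, with value $|D\bar w|^2=-\bar w'z$.

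We claim that the maximizer over $\Gamma$ tends to $\bar w$ as $t\to0$, uniformly in $y$ and $|z|=1$. Take $t_j\to0$, $y_j\to y$ and $z_j\to z$. The maximizers $w_j$ are bounded and satisfy $w_j'M(y_j)w_j\le Kt_j$. Hence any limit point $w$ lies in $\Gamma^0(y)$. Comparing $w_j$ with $\bar w_j$ and using the continuity of $\Proj$ gives $-2w'z-|Dw|^2\ge|D\bar w|^2$. Therefore $w=\bar w$, which proves the claim.

Homogeneity in $z$ and the Lipschitz property of $\Proj$ now give the first estimate in \eqref{asym}. The second follows from $G=-\nu'z[p^\lambda]$ and $|D\zeta|^2=-\zeta'(z_0+D'\xi)$. The first inequality in \eqref{convex} is the monotonicity of the projection onto a convex set. The second follows by using $\zeta_0$ as a competitor in the maxima that equal $|D\zeta|^2$ and $G$.
\end{proof}

\begin{lemma}\label{le:int}
If $\gamma>0$ and $\frac{\gamma^2}{2\gamma+1}+2\varrho^2<1$, then $\int s^{-2\gamma-2}\le K$.
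\end{lemma}

\begin{proof}
Write $\av f=\int s^{-2\gamma-2}f$ and $\Theta=\av{|D\zeta|^2}$. Call a quantity \emph{negligible} if, for every $\eps>0$, its absolute value is at most $\eps\av{1+|\xi|^2}+K_\eps$. The symbols $\simeq$ and $\lesssim$ mean equality and inequality up to negligible terms.

\emph{Step 1: negligible terms.} If $\omega$ is bounded and $\omega(0+)=0$, then $\av{\omega(s)(1+|\xi|^2)}$ is negligible. To see this, split the integral at a small level of $s$ and use \eqref{H1} above that level.

For a smooth field $\Psi:\T^d\to\R^n$, integration by parts gives
\[
\av{\Psi'\xi}=\frac1{2\gamma+1}\av{s\operatorname{div}(\Sigma\Psi)},
\]
which is negligible. The continuous field $D\zeta_0/|\lambda|$ does not depend on $\lambda$ and is a uniform limit of smooth fields. Hence $\av{\zeta_0'D'\xi}\simeq0$. By \eqref{convex},
\begin{equation}\label{i1}
\av{\zeta'D'\xi}\lesssim0,\qquad c\av1\lesssim\Theta .
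\end{equation}

\emph{Step 2: the equation.} Multiply \eqref{seq} by $s^{-2\gamma-1}$, integrate and use \eqref{asym}. This gives
\begin{equation}\label{i2}
\frac{2\gamma+1}2\av{|\xi|^2}\simeq\Theta .
\end{equation}

\emph{Step 3: stability.} By Theorem \ref{th:branch} and Lemma \ref{le:linear}, there is a positive $\varphi\in\cW$ with $\cL^{\hat v^\lambda}\varphi\le0$. Drop the nonnegative terms $q_{ij}\varphi(\cdot,j)$, $j\ne i$. Since $\partial\varphi$ lies in the range of $\Sigma'$, we get
\[
\tfrac12\Delta_\Sigma\varphi+2b'\partial\varphi+U\varphi\le0,\qquad
b=\Pi D\hat v^\lambda+O(1),\quad U=|D\hat v^\lambda|^2+O(1+|\hat v^\lambda|).
\]
Multiply by $\eta^2/\varphi$, where $\eta\in C^1$, and put $g=\partial\log\varphi$. Integration by parts gives
\[
\int U\eta^2\le\int\Big(\eta g'(\partial\eta-2b\eta)-\tfrac12\eta^2|g|^2\Big)\le\tfrac12\int|\partial\eta-2b\eta|^2 .
\]
Take $\eta=s^{-\gamma}$ and use \eqref{asym} to replace $\nu=s\hat v^\lambda$ by $\zeta$. Since $\Pi\xi=\xi$,
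\[
\Theta\lesssim\tfrac12\av{|\gamma\xi+2\Pi D\zeta|^2}
=\frac{\gamma^2}2\av{|\xi|^2}+2\gamma\av{\zeta'D'\xi}+2\av{|\Pi D\zeta|^2}.
\]
As $\zeta\in\Gamma^0$, we have $|\Pi D\zeta|\le\varrho|D\zeta|$. With \eqref{i1} and \eqref{i2}, this yields
\[
\Theta\lesssim\Big(\frac{\gamma^2}{2\gamma+1}+2\varrho^2\Big)\Theta .
\]
Thus $\Theta\lesssim0$. Using \eqref{i1} and \eqref{i2} again, we find that $\av{1+|\xi|^2}$ is itself negligible. It is finite for each $\lambda$, so taking $\eps=1/2$ bounds it uniformly.
\end{proof}

\begin{lemma}\label{le:lower}
We have $s\ge c$ on $\cS$.
\end{lemma}

\begin{proof}
Let $s_0=s(y_0)$ be the minimum of $s$ in the fixed regime.

Suppose first that $d\ge2$. By Assumption \ref{a4}, Lemma \ref{le:int} applies to some $\gamma$ with $2\gamma+2>d$. By \eqref{seq} and \eqref{asym}, $s\,\cG s\le K_0(1+|\xi|^2)$ for a constant $K_0$. Fix $N\ge\max(2K_0,2\gamma+2)$. Then
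\[
\cG(s^{-N})=Ns^{-N-2}\Big(\frac{N+1}2|\xi|^2-s\,\cG s\Big)\ge-NK_0s_0^{-N-2}.
\]
Start $Y$ at $y_0$ and take $t=s_0^2/(2NK_0)$. It\^o's formula, (E2) and Lemma \ref{le:int} give
\[
\frac12\le\E\Big(\frac{s_0}{s(Y_t)}\Big)^N\le\E\Big(\frac{s_0}{s(Y_t)}\Big)^{2\gamma+2}\le Ks_0^{2\gamma+2-d}.
\]
Hence $s_0\ge c$.

Now let $d=1$. Integrating \eqref{seq} and using \eqref{H1} gives $\int G/s\le K$. From \eqref{seq} we then obtain, in turn, $\int|s_{yy}|\le K$, $|s_y|\le K$ and $s_{yy}\ge-K$. By \eqref{convex},
\[
G+Ks\ge c_0+a(y)s_y,\qquad a=-2\zeta_0'D'\Sigma',
\]
where $c_0>0$, and $a$ is bounded and continuous uniformly in $\lambda$. After reflecting $y$ if necessary, we may assume $a(y_0)\ge0$. For $y\ge y_0$ we have $s_y\ge-K(y-y_0)$, so
\[
a(y)s_y\ge-K(y-y_0)-K|a(y)-a(y_0)|.
\]
Thus $G+Ks\ge c_0/2$ on $[y_0,y_0+r_0]$, with $r_0>0$ independent of $\lambda$. It follows that
\[
K\ge\int_{y_0}^{y_0+r_0}\frac{dy}s\ge\int_0^{r_0}\frac{dr}{s_0+Kr},
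\]
and again $s_0\ge c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:low}]
By Lemma \ref{le:lower}, \eqref{vbound} and (E1), the functions $p^\lambda$ are bounded in every $W^{2,r}$ as $\lambda\downarrow\lambda_1$. They decrease to $p^*$, so they converge in $C^1$. The limit solves \eqref{ESRE} and is $C^2$ by Schauder theory. Assumption \ref{a3}(a) gives $p^*D'D+\lambda_1I\ge cI$. Since $\Gamma$ is convex, $v^*$ is unique and continuous.

\emph{Step 1: an expansion.} Let $h\in\cW$ and $\eps\in\R$ have $\|h\|_{C^1}+|\eps|$ small, and let $v$ be the minimizer in $H(p^*+h,\lambda_1+\eps)$. Then
\begin{equation}\label{expand}
F(p^*+h,\lambda_1+\eps)=\cL^{v^*}h+\eps|v^*|^2-g,\qquad
c|v-v^*|^2\le g\le K(\|h\|_{C^1}^2+\eps^2),
\end{equation}
with $g$ continuous. Indeed, let $\phi$ and $\phi^*$ be the perturbed and unperturbed quadratics in \eqref{H}. The identity holds with $g=\phi(v^*)-\phi(v)$, and strong convexity gives the lower bound. Since $\phi^*(v^*)\le\phi^*(v)$,
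\[
g\le(\phi-\phi^*)(v^*)-(\phi-\phi^*)(v)\le K(\|h\|_{C^1}+|\eps|)|v-v^*|.
\]
Together with the lower bound, this gives the upper bound. In particular, $\hat v^\lambda\to v^*$ uniformly.

\emph{Step 2: $\chi(v^*)=0$.} Let $\varphi>0$ be the eigenfunction of $\cL^{v^*}$. If $\chi(v^*)>0$, then $\cL^{\hat v^\lambda}\varphi\ge0$ for $\lambda$ near $\lambda_1$. This is impossible because $\hat v^\lambda$ is stabilizing. If $\chi(v^*)<0$, then for small $t>0$,
\[
F(p^*-t\varphi,\lambda_1-t^2)\ge t|\chi(v^*)|\varphi-Kt^2\ge0 .
\]
This gives a subsolution below $\lambda_1$, contrary to Lemma \ref{le:sub}.

\emph{Step 3: the lower bound in \eqref{sqrt}.} Take $\mu$ from Lemma \ref{le:linear}(b), and normalize $\mu(\varphi)=1$. Since $\chi(0)<0$, we have $v^*\not\equiv0$, so $a:=\mu(|v^*|^2)>0$. Choose $\psi\in\cW$ with $\cL^{v^*}\psi=a\varphi-|v^*|^2$. For a small fixed $t>0$ and all small $\eps>0$,
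\[
F(p^*+t\sqrt\eps\,\varphi+\eps\psi,\lambda_1+\eps)\ge\eps(a\varphi-Kt^2-K\eps)\ge0 .
\]
Lemma \ref{le:sub} gives $p^{\lambda_1+\eps}\ge p^*+c\sqrt\eps$.

\emph{Step 4: the upper bound.} Let $\lambda=\lambda_1+\eps$ and write $p^\lambda-p^*=t\varphi+h_0$ with $\mu(h_0)=0$. Then $t\ge c\sqrt\eps$, and both $t$ and $\|h_0\|_{C^1}$ tend to zero with $\eps$. By \eqref{expand}, $\cL^{v^*}h_0=g-\eps|v^*|^2$. Lemma \ref{le:linear}(b) gives $\mu(g)=a\eps$ and $\|h_0\|_{C^1}\le K(t^2+\|h_0\|_{C^1}^2+\eps)$. Hence
\begin{equation}\label{small}
\mu(|\hat v^\lambda-v^*|^2)\le K\eps,\qquad\|h_0\|_{C^1}\le Kt^2 .
\end{equation}
Because $\Gamma$ is a cone, a minimizer in \eqref{H} satisfies $v'(fD'D+\lambda I)v+v'z[f]=0$. Subtract these identities for $p^\lambda$ and $p^*$ to obtain
\[
t|\mathcal N|\le K(|\hat v^\lambda-v^*|+t^2),\qquad
\mathcal N:=\varphi|Dv^*|^2+(v^*)'z[\varphi].
\]
The continuous function $\mathcal N$ is not identically zero. Otherwise, the identity
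\[
0=\cL^{v^*}\varphi=\cL^0\varphi+2\mathcal N-\varphi|Dv^*|^2
\]
would give $\cL^0\varphi\ge0$, although the zero gain is stabilizing. Thus $\mu(\mathcal N^2)>0$. By \eqref{small}, $t^2\le K(\eps+t^4)$, so $t\le K\sqrt\eps$ for small $\eps$. This proves \eqref{sqrt}.
\end{proof}

\subsection{Solution to problem \eqref{LQ}}

\begin{theorem}\label{th:noopt}
Suppose that Assumptions \ref{a1}--\ref{a4} hold, and let $x>0$ and $(y,i)\in\cS$. Problem \eqref{LQ} has an optimal control at $\lambda^*$ if and only if $\lambda_1<\lambda_2$. If $\lambda^*=\lambda_1$, as is always the case when $\Gamma=-\Gamma$, then for $\lambda>\lambda^*$ close to $\lambda^*$,
\[
cx^2\sqrt{\lambda-\lambda^*}\le V_\lambda(x,y,i)-V_{\lambda^*}(x,y,i)\le Kx^2\sqrt{\lambda-\lambda^*}.
\]
\end{theorem}

\begin{proof}
If $\lambda_1<\lambda_2=\lambda^*$, then $u=\hat v_1^{\lambda^*}X$ is optimal by Theorem \ref{th:branch} and \eqref{value}. If $\lambda^*=\lambda_1$, the estimate follows from \eqref{value} and \eqref{sqrt}. An optimal control $u$ at $\lambda^*$ would give $V_\lambda\le J_\lambda(u)=V_{\lambda^*}+(\lambda-\lambda^*)\|u\|^2$, which contradicts the lower bound.
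\end{proof}

The feedback $v^*X$ fails to be admissible because $\chi(v^*)=0$ means $c\le\E X_t^2/x^2\le K$ for all $t$. The next two remarks use constant coefficients, $\ell=1$ and $d=1$.

\begin{remark}
Assumption \ref{a3}(b) cannot be dropped. Take $\Gamma=\R$, $2A=-1$, $B=0$, $C=0$ and $|D|=Q=1$. Then $J_\lambda(u)=x^2+(1+\lambda)\|u\|^2$, and every control is optimal at $\lambda^*=-1$.
\end{remark}

\begin{remark}
Convexity of $\Gamma$ cannot be dropped either. Let $\Gamma$ be the union of the two nonnegative half-axes of $\R^2$, and take
\[
2A=-1,\quad B=(-1,-2)',\quad C=0,\quad D'D=\operatorname{diag}(3/2,3),\quad Q=3 .
\]
The rest of Assumption \ref{a3} holds. At $\lambda=-1$, the constant $1$ solves the first ESRE, with minimizers $(2,0)'$ and $(0,1)'$. It is also a subsolution of the second, so $\lambda^*\le-1$.

For $\lambda>\lambda_1$, the solution $p=p_1^\lambda$ is constant. Testing its equation with these two vectors gives $p+3+4\lambda\ge0$ and $-2p+3+\lambda\ge0$, so $\lambda\ge-1$. Therefore $\lambda^*=\lambda_1=-1$. The gain $(0,1)'$ has $\chi=-2$ and cost $1$ at $\lambda^*$, so it is optimal for $x>0$.
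\end{remark}

\section{High-dimensional case}

In this section $m=1$, $n=d+1$ and $Y_t=y+(W_1(t),\dots,W_d(t))'$. We take $D=(0,\dots,0,1)'$, $C=0$, $Q=1$, and $\Gamma=\R$ or $\R_+$. Then $\kappa=1$ and $\varrho=0$, and Assumption \ref{a3} holds whenever $B<0$. The coefficients will not depend on the regime.

\begin{theorem}\label{th:high}
For every $d\ge7$ there are a torus $\T^d$ and smooth negative functions $A,B$ on it, so that Assumptions \ref{a1}--\ref{a3} hold, with the following properties.
\begin{itemize}
\item[(i)] $\lambda^*=\lambda_1=-1$, and there is $\eps>0$ such that $p_1^{\lambda^*}(y)+\lambda^*=\eps|y|$ for $0<|y|\le1$.
\item[(ii)] For $x>0$ and $y\ne0$, problem \eqref{LQ} has a unique optimal control at $\lambda^*$. It has the form $u^*=v^*(Y)X$, where $v^*$ is of exact order $1/|y|$ near the origin.
\item[(iii)] For such $x,y$ and $\lambda^*\le\lambda\le0$, we have $0\le V_\lambda-V_{\lambda^*}\le K_yx^2(\lambda-\lambda^*)$ with $K_y<\infty$.
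\end{itemize}
\end{theorem}

\subsection{Solvability of the extended stochastic Riccati equations}

We first construct smooth coefficients for which the ESRE has a solution with a conical point.

\begin{lemma}\label{le:cone}
Let $d\ge7$. There are a torus $\T^d$, smooth functions $A\le-1/4$ and $\theta>0$, and a Lipschitz function $s$ with the following properties. The function $s$ is smooth and positive off the origin, and equals $\eps|y|$ for $|y|\le1$, where $\eps>0$. With $B=-\theta$, $p=1+s$ and $v^*=\theta p/s$, we have on $\T^d\setminus\{0\}$
\begin{equation}\label{cone}
\cL^vp+1-v^2=s(v-v^*)^2\quad(v\in\R),\qquad
\cL^{v^*}(s^{-2})\le-\tfrac14s^{-2}.
\end{equation}
\end{lemma}

\begin{proof}
On the torus of period $4$, fix a function $w_1$ that is smooth off the origin, equals $|y|$ for $|y|\le1$, and is at least $1$ elsewhere. On the torus of period $4L$, put $w(y)=Lw_1(y/L)$. For $0<|y|\le L$,
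\[
\tfrac12\Delta(w^{-2})+\frac{d-1}2w^{-4}=\frac{7-d}2|y|^{-4}\le0 .
\]
Elsewhere the left side is at most $KL^{-2}w^{-2}$, by scaling. Fix $L\ge2$ so large that
\begin{equation}\label{super}
\tfrac12\Delta(w^{-2})+\frac{d-1}2w^{-4}\le\tfrac14w^{-2}\quad\text{on }\T^d\setminus\{0\}.
\end{equation}

Choose a smooth $\psi:\T^d\to[0,2]$ with $\psi=|y|^2$ for $|y|\le1$. For small $\eps>0$, define
\[
s=\eps w,\qquad
\theta^2=\eps^2\,\frac{(d-1)/2-\psi}{1-\eps^2\psi},\qquad
-2A=\frac{1+\frac12\Delta s-\theta^2(1+s)^2/s}{1+s}.
\]
Then $\theta$ is smooth and $0<\theta^2\le\eps^2(d-1)/2$. For $0<|y|\le1$,
\[
\tfrac12s\Delta s=\eps^2(d-1)/2=\theta^2+(1-\theta^2)s^2 ,
\]
and substitution gives $-2A=1-2\theta^2$ there. Thus $A$ extends smoothly across the origin. Outside the unit ball, $-2A=1+O(\eps)$ uniformly. We fix $\eps$ so small that $A\le-1/4$ everywhere.

The definition of $A$ says that $\frac12\Delta p+2Ap+1=\theta^2p^2/s$. Adding $sv^2-2\theta pv$ gives the identity in \eqref{cone}. Finally,
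\[
\cL^{v^*}=\tfrac12\Delta+2A+\frac{\theta^2}{s^2}-\theta^2,\qquad
\frac{\theta^2}{s^2}\le\frac{d-1}{2w^2},
\]
so \eqref{super} gives the inequality in \eqref{cone}.
\end{proof}

\subsection{Solution to problem \eqref{LQ}}

\begin{proof}[Proof of Theorem \ref{th:high}]
Use the coefficients of Lemma \ref{le:cone}, and let $x>0$ and $y\ne0$. Almost surely $Y$ never visits the origin, so It\^o's formula applies to $p(Y)X^2$ for every $u\in\mathcal U$. The stochastic integral is a martingale because $p$ and $\nabla p$ are bounded. By \eqref{cone}, monotone convergence and $\E X_T^2\to0$,
\begin{equation}\label{square}
J_{-1}(u)=p(y)x^2+\E\int_0^\infty s(Y_t)\big(u_t-v^*(Y_t)X_t\big)^2dt .
\end{equation}

The process $v^*(Y)$ has continuous paths. Hence the closed-loop equation has a unique positive solution $X^*$, and $u^*=v^*(Y)X^*$ is positive. By \eqref{cone}, $e^{t/4}s(Y_t)^{-2}(X_t^*)^2$ is a nonnegative local supermartingale, and thus a supermartingale. Since $v^*\le K/s$,
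\[
\|u^*\|^2\le Kx^2s(y)^{-2}<\infty .
\]
So $u^*\in\mathcal U$. By \eqref{square}, it is the unique optimal control at $\lambda=-1$, and $V_{-1}(x,y,i)=p(y)x^2$.

Theorem \ref{th:threshold} now gives $\lambda_1\le\lambda^*\le-1$ and $p_1^{-1}=1+s$ off the origin. If $\lambda_1<-1$, Theorem \ref{th:branch} would make $p_1^{-1}-1$ continuous and strictly positive on $\cS$. This is impossible because $s(y)\to0$ as $y\to0$. Hence $\lambda^*=\lambda_1=-1$, which proves (i) and (ii). Part (iii) follows from $V_\lambda\le V_{-1}+(\lambda+1)\|u^*\|^2$.
\end{proof}

\section{Tracking a given wealth level}

Consider the market of \cite[Section 6]{HSX} with one stock. The interest rate $r$, discount rate $\bar r>r$, excess return $b>0$ and volatility row vector $\sigma\ne0$ are smooth functions on $\cS$. The factor and the chain satisfy Assumption \ref{a1}. We assume that the stock noise is uncorrelated with the factors, that is, $\Sigma\sigma'=0$.

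An investor with wealth $Z$ holds the amount $\pi_t\in\Gamma$ in the stock. Here $\Gamma=\R$, or $\Gamma=\R_+$ if short selling is prohibited. Given a level $\bar z>Z_0$, the investor minimizes
\begin{equation}\label{track}
\E\int_0^\infty e^{-2\int_0^t\bar r\,ds}\Big[\big(Z_t-\bar ze^{\int_0^tr\,ds}\big)^2+\lambda\pi_t^2\Big]dt .
\end{equation}
A negative $\lambda$ rewards holding the stock. Put
\[
X_t=e^{-\int_0^t\bar r\,ds}\big(\bar ze^{\int_0^tr\,ds}-Z_t\big),\qquad
u_t=e^{-\int_0^t\bar r\,ds}\pi_t ,
\]
and call $\pi$ admissible if $u\in\mathcal U$. Then \eqref{track} is problem \eqref{LQ} with $x=\bar z-Z_0>0$, $A=r-\bar r$, $B=-b$, $C=0$, $D=-\sigma'$ and $Q=1$.

\begin{theorem}
In this market, problem \eqref{track} has a finite value exactly when $\lambda\ge\lambda^*$, where $\lambda^*<0$. It has an optimal portfolio for $\lambda^*<\lambda\le0$.

If $d\le6$, it has no optimal portfolio at $\lambda^*$, whatever the initial factor and regime, and $V_\lambda-V_{\lambda^*}$ is of exact order $\sqrt{\lambda-\lambda^*}$ as $\lambda\downarrow\lambda^*$.

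For each $d\ge7$ there is such a market in which an optimal portfolio exists at $\lambda^*$ from every initial factor value $y\ne0$.
\end{theorem}

\begin{proof}
The first two assertions follow from Theorem \ref{th:threshold}. Since $D'\partial f=0$, we have $\varrho=0$ and $z[\kappa]=-\kappa b<0$. Hence Assumption \ref{a3} holds.

We check that $\lambda^*=\lambda_1$. This is clear for $\Gamma=\R$. For $\Gamma=\R_+$, note that $\cL^{-v}f-\cL^vf=4bvf\ge0$ when $v\ge0$ and $f>0$. Thus, for every $\lambda\in(\lambda_1,0]$, the function $p_1^\lambda$ is a subsolution of the second ESRE. Lemma \ref{le:sub} gives $\lambda_2\le\lambda_1$.

Theorem \ref{th:noopt} now covers $d\le6$. For $d\ge7$, use Theorem \ref{th:high} with $r=0$, $\bar r=-A$, $b=\theta$ and $\sigma=-D'$.
\end{proof}

\section{Concluding remarks}

For periodic factor models, we continued the solutions of the ESREs of \cite{HSX} to negative control weights and studied the end of the branch. Under Assumption \ref{a3} and with zero correlation, six is the largest number of factors for which the branch always ends in a nondegenerate solution whose feedback is not admissible. With seven or more factors, it can end in a degenerate solution whose feedback is optimal.

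Three questions remain open. (1) For $2\le d\le6$, does Theorem \ref{th:low} hold without the bound on $\varrho$? (2) Does the behaviour in Theorem \ref{th:high} persist under all small smooth perturbations of the coefficients? (3) What happens for noncompact factor spaces, or for a state of dimension greater than one?

\end{document}
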